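# Certified Calibration under Secret Installation: Coded Messages Recover Commitment at Rate 1/N

Claude

*Autonomous unpublished manuscript*

## Abstract

In the certified-calibration model of Zhang and Li, a receiver inspects $N$ authentic state–message records from an installed protocol before acting on a fresh message. The protocol is exogenous, and its messages are action recommendations. We let the sender install the protocol in secret and ask whether recommendations remain the right language. They do not. In the two-state prosecutor problem, every equilibrium with a fixed message set loses $\Omega(1/\sqrt{N\log N})$ relative to the commitment value, whatever the acceptance gate. By contrast, every finite persuasion problem with generic receiver payoffs has an exact perfect Bayesian equilibrium in coded messages that loses $O(1/N)$. The sender installs a random codebook whose messages jointly run a lottery he cannot bias and an audit he cannot evade. The construction needs no mediator and no computational assumption. We prove a matching $\Omega(1/N)$ bound over all message sets, gates and equilibria, and we determine the leading constant on an interval of priors.

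## 1 Introduction

Bayesian persuasion assumes that the receiver sees the experiment the sender has chosen [2]. Under that assumption, signals can be replaced by the actions they induce, and the sender's problem becomes a linear program with value $V$.

Zhang and Li [1] replace observation of the experiment by certified calibration. A certifier publishes $N$ independent records of an installed protocol, a mechanical gate accepts or rejects them, and the protocol is then deployed once. Their analysis takes the installed protocol as given and identifies messages with actions. We ask whether the second simplification survives once the first is dropped. If the sender chooses what to install, how much of $V$ can $N$ records support, and does the answer depend on the language?

With direct recommendations, the obstacle is sampling noise. Inflating a recommendation frequency by $\varepsilon$ moves a count by order $\varepsilon N$, against noise of order $\sqrt N$. Deterring small inflations therefore requires punishing some honest records.

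Suppose instead that a mediator took a report of the state, ran the optimal experiment on it, and disclosed the report with probability $C/N$. The calibration sample would contain about $C$ disclosed reports. Lying at rate $\varepsilon$ would be caught with probability about $C\varepsilon$, without false alarms. The deployment message would be spoiled with probability only $C/N$.

The model contains no such mediator. The sender writes the entire kernel and knows every secret in it. We show that the messages can nevertheless do the mediator's work, because the sender cannot choose which messages are drawn together.

We make three contributions.

1. *Coded implementation.* Any experiment with robust obedience and sufficient audits can be implemented, up to a negligible change in its outcome, in an exact equilibrium. This gives loss $O(1/N)$ with an explicit constant; see Sections 4 and 5.
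2. *Optimality.* In the prosecutor problem, no language or gate improves on $1/N$. For a prior $q\in[2/5,1/2)$, the optimal loss is asymptotic to $(1-2q)/[2(1-q)N]$; see Section 6.1.
3. *Failure of direct recommendations.* In the same problem, beating order $1/\sqrt{N\log N}$ requires both a growing language and secret randomization over a large dictionary of kernels; see Section 6.2.

We isolate the installation problem by assuming that the installed device always binds, which is the case $\rho=1$ of [1]. The results concern the sender's best equilibrium. Our codes are finite but enormous, and we make no claim of computational efficiency.

Section 2 discusses earlier work and Section 3 defines the game. Section 7 concludes. All proofs are in the appendices.

## 2 Relation to the Literature

**Learning a scheme from samples.** The certifier, gate, fallback and equilibrium convention come from [1]. Probine, Karabag and Topcu [3] and Muthukumar and Sahai [4] study a committed player whose opponent best responds to an empirical estimate. Their general guarantees decay no faster than $N^{-1/2}$. Our receiver is Bayesian, and her prior over protocols must be an optimal installation strategy for the sender.

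**Imperfectly observed commitment.** Bagwell [5] shows that noisy observation can destroy the value of commitment in pure strategies. Van Damme and Hurkens [6] restore it through mixing as the noise vanishes. Lin and Liu [7] let the receiver observe the message distribution exactly. As in their extensive-form foundation, our receiver responds to a detected deviation by treating the experiment as uninformative. Sugaya and Wolitzky [8] study convergence rates under statistical monitoring in repeated relationships. Theorem 6.2 uses the likelihood-ratio reasoning of that literature, which goes back to Mirrlees [9], and the information bound for Bayesian prediction [10].

**Verifiable randomization.** The closest economic idea is the coin-and-cup mechanism of Best and Quigley [11], which makes a long-lived sender's randomization verifiable after the fact. Canetti, Fiat and Gonczarowski [12] use zero-knowledge proofs to run hidden mechanisms. Azar [13] relates certified persuasion to secure two-party computation. Mediators can also be simulated by communication among sufficiently many players [14]. We have one sender, one-way messages and a memoryless device, so the verification must be built from independent draws of a kernel that the sender controls.

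**Cryptographic tools.** We use three known ideas. Random functions extract randomness from independent weak sources [15]. Additive shares let an unforeseen set of messages reveal one function value, as in ad hoc private simultaneous messages [16]. Bivariate polynomials permit pairwise consistency checks without revealing a secret [17]. The gap between our two rates resembles the gap between local and central differential privacy [18]. The new work is to make these tools deliver exact incentives against every kernel, and to prove the resulting rate optimal.

## 3 The Secret-Installation Environment

### 3.1 Primitives

The state space $\Omega$ and action space $\mathcal A$ are finite. The prior $\mu$ has full support, and $u_S,u_R:\mathcal A\times\Omega\to[0,1]$. Fix a receiver best response $a^0$ to the prior and a best response $b(\omega)$ to each state. The sender's values under no information and full information are
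$$v_0=\sum_\omega\mu(\omega)u_S(a^0,\omega),\qquad v_1=\sum_\omega\mu(\omega)u_S(b(\omega),\omega).$$
The commitment value $V$ is his largest payoff from an obedient kernel $\Omega\to\Delta(\mathcal A)$.

**Assumption 3.1 (Strictly inducible recommendations).** Some optimal obedient kernel $\phi^\star$ recommends only actions that are the unique best response to some belief.

The support-preserving strictifiability assumption of [1] implies this condition. It also holds for almost every $u_R$. Indeed, adding a constant to $u_R(a,\cdot)$ shifts the largest attainable margin of $a$ by that constant, so this margin is zero only on a null set.

The largest gain from imitating another state under $\phi^\star$ is
$$\Delta^\star=\max_{\omega,\omega'}\sum_a[\phi^\star(a\mid\omega')-\phi^\star(a\mid\omega)]\,u_S(a,\omega)\in[0,1].$$

### 3.2 Installation, calibration and deployment

An *institution* is a public finite message set $\mathcal M$ together with a gate $g:(\Omega\times\mathcal M)^N\to[0,1]$. Play proceeds as follows.

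1. The sender privately installs any kernel $\phi:\Omega\to\Delta(\mathcal M)$. He may draw it from a distribution $\lambda$, whose support $\Theta$ we call the *dictionary*.
2. The certifier publishes $z=((\omega_t,m_t))_{t=1}^N$, drawn independently from $\mu(\omega)\phi(m\mid\omega)$. A deployment pair $(\omega_0,m_0)$ is drawn independently from the same law.
3. With probability $g(z)$ the gate accepts, and the receiver acts after seeing $(z,m_0)$. Otherwise she receives no deployment message and takes $a^0$.

Payoffs depend on her action and $\omega_0$. Given her strategy, let $U(\phi)$ be the sender's payoff from installing $\phi$.

**Definition 3.2 (Equilibrium and loss).** In a perfect Bayesian equilibrium (PBE), $\lambda$-almost every kernel maximizes $U$ over all kernels. The receiver best responds to her Bayesian belief at each positive-probability information set, and to some belief at every other one. The *optimal loss* is
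$$L_N=V-\sup\{\text{sender payoff in a PBE of some institution}\}.$$

Every equilibrium outcome is obedient, so $L_N\ge0$. If $V=v_0$, a gate that always rejects gives $L_N=0$. We therefore assume $V>v_0$. Throughout, $n=N+1$.

## 4 Audited Experiments and the 1/N Bound

### 4.1 An implementation theorem

Consider an experiment $\psi:\Omega\to\Delta(Y)$, in which every signal is possible in some state, and an action rule $\hat a:Y\to\mathcal A$. Define
$$w(\omega,\omega')=\sum_y\psi(y\mid\omega')u_S(\hat a(y),\omega),\qquad d(\omega,\omega')=\sum_{y:\,\psi(y\mid\omega)=0}\psi(y\mid\omega').$$
These are the payoff from reporting $\omega'$ in state $\omega$ and the probability that the resulting signal contradicts $\omega$. The surplus from truthful reporting is
$$G=\sum_\omega\mu(\omega)w(\omega,\omega)-v_0.$$

**Definition 4.1 (Audited experiment).** Given $G_0>0$, the pair $(\psi,\hat a)$ is *$N$-audited* if:

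- **(C1)** $G\ge G_0$, and every positive entry of $\psi$ is at least $n^{-2}$.
- **(C2)** For each $y$, the action $\hat a(y)$ is a best response to every belief proportional to $\mu(\omega)\psi(y\mid\omega)\zeta(\omega)$ with $\max_\omega|\zeta(\omega)-1|\le n^{-2}$.
- **(C3)** For all $\omega'\ne\omega$,
$$NG\,d(\omega,\omega')\ge w(\omega,\omega')-w(\omega,\omega)+N^{-1/2}.$$

Condition (C3) compares the gain from lying at deployment with the surplus put at risk in $N$ calibration records.

**Theorem 4.2 (Coded implementation).** There is $N_0=N_0(\mu,|Y|,G_0)$ with the following property. If $N\ge N_0$ and $(\psi,\hat a)$ is $N$-audited, then some institution has an exact PBE, with a finite dictionary, whose state–action law is within $n^{-6}$ in total variation of the law induced by $(\psi,\hat a)$.

Section 5 gives the construction, and Appendix B.3 completes the proof.

### 4.2 The cost of auditing

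**Theorem 4.3 (Commitment at rate $1/N$).** Under Assumption 3.1,
$$\limsup_{N\to\infty}NL_N\le\frac{\Delta^\star\,(V-v_1)}{V-v_0}.$$

The ratio $\Delta^\star/(V-v_0)$ is the expected number of audits used to deter lying. The factor $V-v_1$ is the cost when an audit falls on the deployment message. The proof, in Appendix B.4, mixes $\phi^\star$ with full disclosure and applies Theorem 4.2.

## 5 The Coded Protocol

Fix an $N$-audited experiment. In this section and its proofs, $N$ is sufficiently large in terms of $(\mu,|Y|,G_0)$. We first study an auxiliary game in which the sender emits tokens and a fixed table converts them into signals. We then build a language that enforces the table and hides the tokens.

### 5.1 A lottery the sender cannot bias

The *tokens* are $J=\Omega\times\{1,\dots,n^{20}\}$. The first coordinate of a token $j$ is its *report* $\operatorname{rep}(j)$. We add a null symbol $\bot$ with $\operatorname{rep}(\bot)=\bot$. A tuple $\mathbf j=(j_0,\dots,j_N)$ is *proper* if its entries are distinct elements of $J$.

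A *table* $F$ assigns a signal $F(T,j)\in\operatorname{supp}\psi(\cdot\mid\operatorname{rep}j)$ to each $n$-element set $T\subset J$ and each $j\in T$. For a proper tuple with underlying set $T$, write $F(\mathbf j)=(F(T,j_t))_{t=0}^N$.

In the *token game*, the sender chooses $\nu:\Omega\to\Delta(J\cup\{\bot\})$, and $n$ independent pairs $(\omega_t,j_t)$ are drawn. The action is determined mechanically.

- **(a)** If some $j_t=\bot$, or two of $j_1,\dots,j_N$ coincide, the action is $a^0$.
- **(b)** Otherwise, if $j_0=j_t$ for some $t\ge1$, the action is $b(\omega_t)$.
- **(c)** Otherwise, let $\mathbf y=F(\mathbf j)$. The action is $\hat a(y_0)$ if $\psi(y_t\mid\omega_t)>0$ for every $t\ge1$, and is $a^0$ if not.

Let $S_F(\nu)$ be the sender's payoff minus $v_0$. Let $\overline S(\nu)$ be its average over a random table with independent entries $F(T,j)\sim\psi(\cdot\mid\operatorname{rep}j)$.

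**Lemma 5.1 (One table for all kernels).** Some table $F$ has both of the following properties.

1. $|S_F(\nu)-\overline S(\nu)|\le n^{-20}$ for every $\nu$.
2. Suppose $j_0,\dots,j_N$ are independent, and at least $N$ of their laws give each token of $J$ probability at most $n^{-8}$. Then for every $\mathbf y\in Y^n$,
$$\left|\mathbb E\Big[\mathbf 1\{\mathbf j\text{ proper}\}\Big(\mathbf 1\{F(\mathbf j)=\mathbf y\}-\prod_t\psi(y_t\mid\operatorname{rep}j_t)\Big)\Big]\right|\le n^{-3n}.$$

Fix such a table. Call $\nu$ *truthful* if the report always equals the state. Let $\eta(\nu)$ be the probability that one draw is $\bot$.

**Lemma 5.2 (Exact truthfulness).** Every maximizer $\nu^\star$ of $S_F(\nu)+\eta(\nu)/n$ is truthful. Under $\nu^\star$, for every state vector $\boldsymbol\omega$ and signal vector $\mathbf y$,
$$\Pr(\mathbf j\text{ proper},\,F(\mathbf j)=\mathbf y\mid\boldsymbol\omega)=\zeta(\boldsymbol\omega,\mathbf y)\prod_{t=0}^N\psi(y_t\mid\omega_t),\qquad|\zeta-1|\le n^{-6}.\tag{1}$$

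A maximizer exists by compactness, and we fix one. The bonus $\eta/n$ will cover any gain from forging messages.

### 5.2 A language that enforces the table

Take a finite field $\mathbb F$ and a set of *identifiers* $R\subset\mathbb F\setminus\{0\}$ with $|R|=|J|$. Identify $Y$ with a cyclic group.

A *codebook* $k$ consists of a bijection $\kappa:R\to J$ and shares $\sigma_{T,r}\in Y^T$, one for each $n$-element set $T\subset R$ and each $r\in T$, such that
$$\sum_{r\in T}\sigma_{T,r}=\big(F(\kappa(T),\kappa(r'))\big)_{r'\in T}.$$
Its *entry* at $r$ is $k(r)=(\sigma_{T,r})_{T\ni r}$. Thus any $n$ entries decode to the signals that the table prescribes. Let $K$ be the finite set of codebooks.

The messages must show that their entries come from one codebook without showing which. A *message* is a tuple
$$m=\big(r,\ e,\ (f_l)_{l\in K},\ (h_l)_{l\in K:\ l(r)\ne e}\big).$$
Here $r\in R$, and $e$ is an array with the format of an entry at $r$. The $f_l$ and $h_l$ are polynomials over $\mathbb F$ of degree at most $n$, with $\sum_lf_l=1$ and $h_l(0)=0$. Let $\mathcal M$ be the set of all such tuples.

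Two messages $m,m'$ are *compatible* if $r\ne r'$ and
$$f_l(r')=f'_l(r),\qquad h_l(r')=f'_l(0),\qquad h'_l(r)=f_l(0)$$
for every $l$ for which the polynomials involved are present.

A *certificate* for $k$ is a family $P=(P_l)_{l\in K}$ of symmetric bivariate polynomials, of degree at most $n$ in each variable, with
$$\sum_lP_l=1,\qquad P_l(0,0)=\mathbf 1\{l=k\}.$$
It defines the messages
$$m_{k,P}(r)=\big(r,\ k(r),\ (P_l(r,\cdot))_{l},\ (P_l(0,\cdot))_{l:\ l(r)\ne k(r)}\big),$$
which are compatible for distinct $r$. Informally, the values $P_l(0,0)$ are hidden weights that sum to one. Each message certifies that every codebook disagreeing with it has weight zero.

**Algorithm 1 (Coded installation and deployment).**

1. **Installation.** Draw $k$ uniformly, and then draw a uniform certificate $P$ for $k$. Install the kernel that, in state $\omega$, draws $j\sim\nu^\star(\cdot\mid\omega)$ and sends $m_{k,P}(\kappa^{-1}(j))$.
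2. **Gate.** Accept exactly when $m_1,\dots,m_N$ are pairwise compatible.
3. **Response.** If $m_0=m_t$ for some $t\ge1$, take $b(\omega_t)$. If $m_0$ is compatible with every calibration message, add the shares for $T=\{r_0,\dots,r_N\}$ to obtain $\mathbf y$, and apply rule (c). Otherwise take $a^0$.

### 5.3 Secrecy and soundness

**Lemma 5.3 (Secrecy).** Fix a proper tuple $\mathbf j$ and draw $(k,P)$ as in Algorithm 1. The law of $(m_{k,P}(\kappa^{-1}(j_t)))_{t=0}^N$ depends on $\mathbf j$ only through $F(\mathbf j)$.

**Lemma 5.4 (Soundness).** Fix the gate and response of Algorithm 1. For every $\phi:\Omega\to\Delta(\mathcal M)$ with $U(\phi)\ge v_0+G/2$, there is a token kernel $\nu$ such that
$$U(\phi)-v_0\le S_F(\nu)+\eta(\nu)/n.$$

Secrecy and (1) give receiver optimality. Soundness and Lemma 5.2 give sender optimality, including against kernels unrelated to any codebook.

## 6 Lower Bounds for Binary Actions

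In the *prosecutor problem*, $\Omega=\mathcal A=\{0,1\}$, $\mu(1)=q\in(0,1/2)$, $u_S(a,\omega)=a$ and $u_R(a,\omega)=\mathbf 1\{a=\omega\}$. The optimal kernel recommends $1$ always in state $1$, and with probability $q/(1-q)$ in state $0$. Hence
$$V=2q,\qquad v_1=q,\qquad v_0=0,\qquad\Delta^\star=\frac{1-2q}{1-q}.$$

### 6.1 Arbitrary languages

**Theorem 6.1 (Optimal rate and constant).** In the prosecutor problem,
$$\frac{\Delta^\star}{\max\{2,\ 1/q-1/2\}}\le\liminf_{N\to\infty}NL_N\le\limsup_{N\to\infty}NL_N\le\frac{\Delta^\star}{2}.$$
In particular, $L_N=\Theta(1/N)$. For $q\in[2/5,1/2)$,
$$\lim_{N\to\infty}NL_N=\frac{1-2q}{2(1-q)}.$$

The constant in Theorem 4.3 is therefore attained. The lower bound rests on exchangeability: information that exposes a lie in one calibration record must also leak about the deployment state.

### 6.2 Small languages and small dictionaries

**Theorem 6.2 (Simple protocols lose more).** In the prosecutor problem, consider any institution and any PBE with payoff $V-\ell$. Then
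$$\ell\ge\frac{q\Delta^\star-2/n}{2\sqrt{n\log n}+4}-\frac4n\min\{\log|\Theta|,\ 2|\mathcal M|\log(n+1)\}.$$

The loss is thus $\Omega(1/\sqrt{N\log N})$ whenever
$$|\mathcal M|=o\big(\sqrt N/(\log N)^{3/2}\big)\quad\text{or}\quad\log|\Theta|=o\big(\sqrt{N/\log N}\big).$$
The first case covers direct recommendations with arbitrary mixing over kernels. The second covers a deterministically chosen kernel on an arbitrarily large language.

## 7 Conclusion

Under secret installation, messages both advise the receiver and provide evidence about the protocol. Direct recommendations are poor evidence. Coded messages reduce the loss from at least order $1/\sqrt{N\log N}$ to the optimal order $1/N$, using the same certified sampling.

We have not determined the constant for $q<2/5$. At $q=0.3$, our bounds are $24/119$ and $2/7$. It also remains open whether short messages can attain rate $1/N$, and how the result changes when the device binds with probability below one.

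## Appendix A. Proofs for the Token Game

We use the following observation twice. Let $X_1,\dots,X_i$ be i.i.d., fix a symmetric conflict relation, and let $E_s$ be the event that two of the first $s$ variables conflict. Then
$$\Pr(E_i\setminus E_{i-1})\le\frac2i\Pr(E_i).\tag{2}$$
Indeed, in a tuple containing a conflict, at most two indices can be deleted singly so as to remove all conflicts. Exchangeability gives (2).

### A.1 Proof of Lemma 5.1

Draw the table at random. Fix $\nu$ in part 1, or fix the laws and $\mathbf y$ in part 2. The quantity to be bounded is a sum of independent centered variables indexed by the $n$-element sets $T\subset J$. The variable for $T$ lies in an interval of length $\pi_T=\Pr(\{j_0,\dots,j_N\}=T)$. Since $\sum_T\pi_T\le1$, Hoeffding's inequality bounds the probability of a deviation exceeding $s/2$ by
$$2\exp\left(-\frac{s^2}{2\max_T\pi_T}\right).$$

In part 1 the tokens are i.i.d., so the arithmetic–geometric mean inequality gives $\pi_T\le n!/n^n\le2^{-n}$. Take $s=n^{-20}$. In part 2 we have $\pi_T\le n!\,n^{-8N}\le n^{8-7n}$. Take $s=n^{-3n}$. In both cases the failure probability is at most $2\exp(-2^{n/2})$.

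Each quantity is the expectation, under a product law, of a function bounded by one in absolute value. It changes by at most $s/2$ when each of the $n$ marginals moves by $s/(2n)$ in $\ell_1$. The admissible laws lie in a bounded set of dimension polynomial in $n$, so they have a net of this radius with $\exp(n^{O(1)})$ admissible points. A union bound over the nets and over $\mathbf y$ proves the lemma. ∎

### A.2 Proof of Lemma 5.2

**An ideal game.** Given a token kernel, draw an independent signal from $\psi(\cdot\mid\operatorname{rep}j_t)$ at each non-null position. Take $a^0$ if any position is null. Otherwise apply the test in (c) to these signals, ignoring repeated tokens.

Set $w(\omega,\bot)=u_S(a^0,\omega)$ and $d(\omega,\bot)=1$. Condition (C3) then extends to $\omega'=\bot$, since $NG\ge2$. For one draw $(\omega,j)$, put
$$\varepsilon=\Pr(\operatorname{rep}j\ne\omega),\quad D=\mathbb E\,d(\omega,\operatorname{rep}j),\quad B=\mathbb E[w(\omega,\operatorname{rep}j)-w(\omega,\omega)].$$
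The surplus in the ideal game is $S^{\rm id}=(1-D)^N(G+B)$. With $c=N^{-1/2}$, we have
$$B\le\varepsilon,\qquad G+B\le1,\qquad B\le NGD-c\varepsilon.$$
These imply
$$(1-D)^N(G+B)_+\le G-cG\varepsilon/3.\tag{3}$$
To see this, assume $G+B>0$ and use $(1-D)^N\le1/(1+ND)$. If $ND\le2/G$, the left side is at most $G-c\varepsilon/(1+ND)\le G-cG\varepsilon/3$. Otherwise it is at most $G/2$.

**Step 1: a maximizer has small atoms.** Under the truthful kernel that is uniform on the tokens of each state, some token repeats with probability at most $n^{-18}/2$. Its value of $\overline S$ is therefore at least $G-n^{-18}/2$. Now let $\varepsilon,D,B$ refer to $\nu^\star$. Optimality, Lemma 5.1(1) and $\eta\le\varepsilon$ give
$$\overline S(\nu^\star)+\varepsilon/n\ge G-n^{-18}.\tag{4}$$

Let $Q$ be the probability that a token of $J$ repeats among $j_1,\dots,j_N$. By (2), case (b) has probability at most $2Q/(n-2)\le3Q/n$.

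Modify the ideal game to take $a^0$ whenever a calibration token repeats. This game can be coupled with the random-table token game so that they differ only in case (b). Calibration is independent of position $0$, so
$$\overline S(\nu^\star)\le\min\{(1-D)^N,\,1-Q\}\,(G+B)_++3Q/n.$$
The first term is bounded by (3), and also by $G-GQ+\varepsilon$. Averaging these two bounds with weights $1-cG/6$ and $cG/6$ gives
$$\overline S(\nu^\star)\le G-\frac{cG^2}{9}(\varepsilon+Q)+\frac{3Q}n.$$
Together with (4), this yields $(cG^2/9-3/n)(\varepsilon+Q)\le n^{-18}$, and hence $Q\le n^{-17}$.

The square of any token's marginal probability is at most $Q$. Thus, for every $j\in J$,
$$\nu^\star(j\mid\omega)\le n^{-17/2}/\mu(\omega)\le n^{-8}/2.$$

**Step 2: a maximizer never lies.** Form $\nu'$ by replacing every draw with a false or null report by a uniform token with the true report. Under both $\nu^\star$ and $\nu'$, each token has conditional probability at most $n^{-8}$. By (3),
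$$S^{\rm id}(\nu')-S^{\rm id}(\nu^\star)\ge cG\varepsilon/3.$$

Let $E(\boldsymbol\omega,\mathbf j)$ be the token-game payoff minus the conditional expected payoff in the ideal game. Then $S_F-S^{\rm id}=\mathbb E E$. Fix all states and one token, and draw each other token from either $\nu^\star$ or $\nu'$. There are three cases.

- If a position is null, then $E=0$.
- A token of $J$ repeats with probability at most $\binom n2n^{-8}\le n^{-6}/2$.
- Proper tuples contribute at most $|Y|^nn^{-3n}$ in absolute value, by Lemma 5.1(2).

The conditional mean of $E$ is therefore at most $n^{-6}$ in absolute value.

Switch the $n$ positions from $\nu^\star$ to $\nu'$ one at a time. Each switch moves the law of one pair $(\omega_t,j_t)$ by $2\varepsilon$ in $\ell_1$, so it changes $\mathbb EE$ by at most $2\varepsilon n^{-6}$. The objective $S_F+\eta/n$ therefore increases by at least
$$\varepsilon\,(cG/3-2n^{-5}-1/n).$$
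The factor in parentheses is positive, so optimality forces $\varepsilon=0$.

**Step 3: equation (1).** If the product in (1) vanishes, so does the probability, by truthfulness and the support restriction on tables. Otherwise the product is at least $n^{-2n}$. The tuple is proper with conditional probability at least $1-n^{-6}/2$. Lemma 5.1(2) then bounds the relative error by $n^{-6}/2+n^{-n}\le n^{-6}$. ∎

## Appendix B. Proofs for the Coded Equilibrium

### B.1 Proof of Lemma 5.3

The bijection $\kappa$ is uniform. The identifiers $r_t=\kappa^{-1}(j_t)$ therefore form a uniform tuple of distinct elements, whatever $\mathbf j$ is. Let $T$ be their underlying set.

Condition on $\kappa$. For each $T'\ne T$, the observed entries contain a proper subset of the shares for $T'$, and those shares are independent and uniform. The shares for $T$ are uniform subject to their sum. Hence the joint law of the identifiers and entries depends only on $F(\mathbf j)$.

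It remains to show that the polynomials reveal nothing further. Suppose that $k\ne k'$ have the same entries on $T$, and put
$$\Gamma(x,x')=\prod_{r\in T}(1-x/r)(1-x'/r).$$
Subtracting $\Gamma$ from $P_k$ and adding it to $P_{k'}$ is a bijection from certificates for $k$ to certificates for $k'$. It preserves every $P_l(r,\cdot)$ with $r\in T$. It also preserves every disclosed $P_l(0,\cdot)$, because no message at $T$ discloses this polynomial for $l\in\{k,k'\}$. So the conditional law of the polynomials depends only on the identifiers and entries. ∎

### B.2 Proof of Lemma 5.4

All masses below refer to the message marginal of $\phi$. Let $\alpha_i$ be the probability that $i$ independent messages are pairwise compatible. Rejection gives the sender $v_0$, so $\alpha_N\ge U(\phi)-v_0\ge G/2$.

**No $n$ identifiers carry mass above $1/2$.** Otherwise, with probability $1-o(1)$, at least $N/4$ calibration messages would use those identifiers. By Maclaurin's inequality, $i$ independent draws from any law on $n$ points are distinct with probability at most $\exp(-i(i-1)/(2n))$. This would give $\alpha_N=o(1)$ uniformly in $\phi$, a contradiction.

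**Recovering polynomials.** By (2), $\alpha_{i-1}-\alpha_i\le2/i$. Hence $\alpha_{n+1}\ge G/4$ and $\alpha_{n+1}-\alpha_{n+2}\le2/n$. By averaging, there are $n+1$ pairwise compatible messages, which we call *anchors*, such that the set $\mathcal M_0$ of messages compatible with all of them has mass at least $1-8/(Gn)\ge3/4$.

Let anchor $i$ have identifier $r^i$ and polynomials $f_l^i$. Let $\Lambda_i$ be the Lagrange basis for these $n+1$ distinct identifiers, and define
$$P_l(x,x')=\sum_i\Lambda_i(x)f_l^i(x').$$
Then $\sum_lP_l=1$. Compatibility makes $P_l$ symmetric on an $(n+1)\times(n+1)$ grid, and therefore symmetric as a polynomial. A message in $\mathcal M_0$ with identifier $r$ has $f_l=P_l(r,\cdot)$, since the two polynomials agree at all $n+1$ anchor identifiers.

**Regular messages.** Call a message *regular* if $f_l=P_l(r,\cdot)$ for every $l$, and $h_l=P_l(0,\cdot)$ for every $h_l$ it carries.

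Since $\sum_lP_l(0,0)=1$, some codebook $k$ has $P_k(0,0)\ne0$. A regular message cannot carry $h_k$, so its entry is $k(r)$. Thus a regular message is determined by its identifier. Regular messages with distinct identifiers are compatible.

An irregular message has a nonzero polynomial of the form $f_l-P_l(r,\cdot)$ or $h_l-P_l(0,\cdot)$. It can be compatible with a member of $\mathcal M_0$ only if that member's identifier is a root of this polynomial. There are at most $n$ roots. The messages compatible with a given irregular message therefore have mass at most $1/2+1/4=3/4$.

**Comparison with the token game.** Let $\kappa$ be the bijection of $k$. Define $\nu$ by mapping a regular message with identifier $r$ to $\kappa(r)$, and an irregular message to $\bot$.

If all $n$ messages are regular, the two games produce the same action. Otherwise the token game produces $a^0$. The actual game can then produce another action only if an irregular calibration message is compatible with the other $N-1$, or an irregular $m_0$ is compatible with all $N$. This has probability at most
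$$n\,\eta(\nu)\,(3/4)^{N-1}\le\eta(\nu)/n.$$
Payoffs lie in $[0,1]$, so the lemma follows. ∎

### B.3 Proof of Theorem 4.2

Use Algorithm 1, whose dictionary is finite.

*Outcome.* Every installed kernel reproduces the token game under $\nu^\star$. By (1), its state–action law is within $n^{-6}$ of the target in total variation. Its payoff is $v_0+S_F(\nu^\star)\ge v_0+G-n^{-6}$.

*Sender optimality.* A profitable deviation would earn more than $v_0+G/2$. Lemma 5.4, the choice of $\nu^\star$, and $\eta(\nu^\star)=0$ then bound its payoff by $v_0+S_F(\nu^\star)$. So no deviation is profitable.

*Receiver optimality on path.* If $m_0=m_t$, the two tokens coincide. Truthfulness gives $\omega_0=\omega_t$, so $b(\omega_t)$ is optimal.

In every other accepted history on path, the tokens are proper, the messages decode to $\mathbf y=F(\mathbf j)$, and the test in (c) passes. By Lemma 5.3, the messages are independent of the states given properness and $\mathbf y$. By (1), the posterior of $\omega_0$ is proportional to
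$$\mu(\omega_0)\,\psi(y_0\mid\omega_0)\,\zeta(\boldsymbol\omega,\mathbf y).$$
Condition (C2) makes $\hat a(y_0)$ optimal.

*Off-path beliefs.* A full-support kernel reaches every accepted information set in every state, so any belief about $\omega_0$ is admissible off path. Each prescribed action $a^0$, $b(\omega)$ or $\hat a(y)$ is optimal for some belief. In particular, $a^0$ is supported by the belief that the sender installed an uninformative full-support kernel. ∎

### B.4 Proof of Theorem 4.3

Let $\mathcal A^\star$ be the set of actions recommended by $\phi^\star$. Take $Y=\mathcal A^\star\sqcup\Omega$, with $\hat a(a)=a$ and $\hat a(\omega)=b(\omega)$. Let $\psi^{\rm rev}$ announce the state.

For each $a\in\mathcal A^\star$, choose a belief $\beta_a$ at which $a$ is uniquely optimal. Let $\psi^\circ$ send $a$ in state $\omega$ with probability
$$\frac{\min_{\omega'}\mu(\omega')}{|\mathcal A^\star|}\cdot\frac{\beta_a(\omega)}{\mu(\omega)},$$
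and announce the state otherwise. Fix $C>\Delta^\star/(V-v_0)$ and set
$$\psi=\Big(1-\frac CN-N^{-3/2}\Big)\phi^\star+\frac CN\psi^{\rm rev}+N^{-3/2}\psi^\circ.$$

We check the three conditions for large $N$.

- We have $G\to V-v_0$, and positive entries are $\Omega(N^{-3/2})$. This gives (C1) with $G_0=(V-v_0)/2$.
- A signal in $\Omega$ induces a degenerate belief. A signal in $\mathcal A^\star$ has unnormalized obedience slack $\Omega(N^{-3/2})$, which reweighting changes by at most $n^{-2}$. This gives (C2).
- For $\omega'\ne\omega$, we have $d(\omega,\omega')\ge C/N$ and $w(\omega,\omega')-w(\omega,\omega)\le\Delta^\star+O(1/N)$. This gives (C3).

Theorem 4.2 yields
$$L_N\le C(V-v_1)/N+N^{-3/2}+n^{-6}.$$
Let $N\to\infty$, and then let $C$ decrease to $\Delta^\star/(V-v_0)$. ∎

## Appendix C. Proofs of the Lower Bounds

Fix an institution and a PBE with payoff $2q-\ell$. Let $A(z,m_0)$ be the probability that the gate accepts and action $1$ is taken. Let $\overline\beta=\Pr(\omega_0=1\mid z,m_0)$. On path, $A>0$ implies $\overline\beta\ge1/2$.

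Replace $A$ by its average over permutations of the calibration records. This preserves the preceding implication and the value $U(\phi)$ of every kernel. Define the nonnegative quantities
$$\ell_1=\mathbb E[(1-A)\overline\beta],\qquad\ell_2=\mathbb E[A(2\overline\beta-1)].$$
Since $\mathbb E\overline\beta=q$ and $(2\overline\beta-1)_+\le\overline\beta$,
$$\ell=2\ell_1+\ell_2,\qquad\mathbb E(2\overline\beta-1)_+\le\ell_1+\ell_2.\tag{5}$$

### C.1 Proof of Theorem 6.1

The upper bound is Theorem 4.3. For the lower bound, write $\approx$ and $\lesssim$ for relations that hold up to $O(N^{-1/4}\ell+N^{-2})$, with constants depending only on $q$.

**Two positions.** Let $o$ consist of all $n$ messages and the states $\omega_2,\dots,\omega_N$. Put
$$p_{ij}(o)=\Pr(\omega_1=i,\ \omega_0=j,\ o).$$
Let $A_0(o)$ be the value of $A$ when the first record is labeled $0$. Sums below are over $o$.

Suppose $f(z,m_0)\in[0,1]$ is symmetric in the records. Then $\mathbb E[f\mathbf 1\{\omega_1=i\}]$ equals the expectation of $f$ times the sample frequency of state $i$. By Hoeffding's inequality, it is
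$$\mu(i)\,\mathbb Ef+O(N^{-1/4}\mathbb Ef+N^{-2}).$$
Apply this to $(1-A)\overline\beta$, $A(2\overline\beta-1)$ and $(2\overline\beta-1)_+$. Using (5), we obtain
$$\begin{gathered}\sum(1-A_0)p_{01}\approx(1-q)\ell_1,\qquad\sum A_0(p_{01}-p_{00})\approx(1-q)\ell_2,\\ \sum(p_{11}-p_{01})_+=\sum(p_{11}-p_{10})_+\lesssim q(\ell_1+\ell_2).\end{gathered}\tag{6}$$
The equality in the second line follows by exchanging positions $0$ and $1$.

**The deviation.** Replace $\phi(\cdot\mid0)$ by $(1-\varepsilon)\phi(\cdot\mid0)+\varepsilon\phi(\cdot\mid1)$. For $\lambda$-almost every $\phi$, the derivative of $U$ at $\varepsilon=0$ is nonpositive. Average over $\lambda$ and divide by $1-q$ to get
$$\mathbb E[A\mid\omega_0=1]-\mathbb E[A\mid\omega_0=0]\le N(W_{\rm true}-W_{\rm lie}),\tag{7}$$
where
$$W_{\rm true}=\frac1{1-q}\sum A_0(p_{00}+p_{01}),\qquad W_{\rm lie}=\frac1q\sum A_0(p_{10}+p_{11}).$$
The left side of (7) equals
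$$1-\frac{\ell_1}q-\frac{q-\ell_1-\ell_2}{1-q}\ge\Delta^\star-\frac\ell q.$$

**The penalty for one lie.** By (6),
$$(1-q)(2q-W_{\rm true})=\sum\big[2(1-A_0)p_{01}+A_0(p_{01}-p_{00})\big]\approx(1-q)\ell.$$
Similarly,
$$\begin{aligned}q(2q-W_{\rm lie})&=\sum\big[2(1-A_0)p_{11}+A_0(p_{11}-p_{10})\big]\\&\le\sum\big[2(1-A_0)p_{01}+2(p_{11}-p_{01})_++(p_{11}-p_{10})_+\big]\\&\lesssim2(1-q)\ell_1+3q(\ell_1+\ell_2).\end{aligned}$$
The middle inequality uses only $0\le A_0\le1$, so it covers every off-path response. Subtracting,
$$W_{\rm true}-W_{\rm lie}\lesssim(2/q-1)\ell_1+2\ell_2\le\max\{2,\,1/q-1/2\}\,\ell.$$
Substitution in (7) gives
$$\Delta^\star\le N\ell\,\big(\max\{2,\,1/q-1/2\}+O(N^{-1/4})\big)+O(1/N).$$
This bound is uniform over institutions and equilibria, which proves the theorem. ∎

### C.2 Proof of Theorem 6.2

**The receiver nearly knows the kernel's posterior.** Write $X_t=(\omega_t,m_t)$ and $\mathcal I=I(\phi;X_0,\dots,X_N)$. The counts of the $2|\mathcal M|$ possible pairs are sufficient for $\phi$. Hence
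$$\mathcal I\le\min\{\log|\Theta|,\ 2|\mathcal M|\log(n+1)\}.$$
The draws are conditionally i.i.d., so the terms in the chain rule for $\mathcal I$ are nonincreasing. Therefore
$$I(\phi;\omega_0\mid z,m_0)\le I(\phi;X_0\mid z)\le\mathcal I/n.$$
Let $\beta_\phi(m)$ be the posterior probability of state $1$ when $\phi$ is known. Pinsker's inequality gives
$$\mathbb E(\overline\beta-\beta_\phi(m_0))^2\le\mathcal I/(2n).$$

Put $H=\{m:\beta_\phi(m)\ge1/4\}$ and $\delta=\mathbb E|A-\mathbf 1_H(m_0)|$. We have
$$\mathbb E[(1-A)\mathbf 1_H]\le4\,\mathbb E[(1-A)\beta_\phi]=4\ell_1\le2\ell,$$
$$\mathbb E[A\mathbf 1_{H^c}]\le\Pr(\overline\beta-\beta_\phi>1/4)\le8\mathcal I/n.$$
Thus $\delta\le2(\ell+4\mathcal I/n)$.

**Optimal kernels randomize.** Let $\chi=\phi(H\mid0)$. Almost every installed kernel earns $2q-\ell$, so
$$\mathbb E[A\mathbf 1\{\omega_0=0\}\mid\phi]=q-\ell+\mathbb E[(1-A)\mathbf 1\{\omega_0=1\}\mid\phi].$$
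Replacing $A$ by $\mathbf 1_H$ on the left gives
$$\mathbb E|(1-q)\chi-q|\le\ell+\ell_1+\delta\le2\ell+\delta.$$
Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$,
$$(1-q)\,\mathbb E[\chi(1-\chi)]\ge q\Delta^\star-2\ell-\delta.\tag{8}$$

**The deviation.** Multiply $\phi(m\mid0)$ by $1+\varepsilon(\mathbf 1_H(m)-\chi)$. At $\varepsilon=0$, the derivative of the log likelihood of the $n$ draws is
$$\Xi=\sum_{t=0}^N\mathbf 1\{\omega_t=0\}\,(\mathbf 1_H(m_t)-\chi).$$
Sender optimality gives $\mathbb E[A\,\Xi]\le0$. Conditional independence gives
$$\mathbb E[\mathbf 1_H(m_0)\,\Xi]=(1-q)\,\mathbb E[\chi(1-\chi)].$$
Given $\phi$, the summands of $\Xi$ are independent, centered, and lie in an interval of length one. Hence $\Pr(|\Xi|>\sqrt{n\log n})\le2n^{-2}$. Since $|\Xi|\le n$,
$$(1-q)\,\mathbb E[\chi(1-\chi)]\le\mathbb E\big[|A-\mathbf 1_H|\,|\Xi|\big]\le\delta\sqrt{n\log n}+2/n.$$
Combining this with (8) and the bound on $\delta$ yields
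$$q\Delta^\star-2/n\le(\ell+4\mathcal I/n)\big(2\sqrt{n\log n}+4\big).$$
The bound on $\mathcal I$ completes the proof. ∎
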